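\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Obb}{\mathbb{O}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\inter}{\mathrm{int}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dmin}{\underline{\delta}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

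\title{A short proof of convergence towards a local minimum\\ for direct search with a covering step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Bouchet, Audet and Bourdin for the \textit{covering Direct Search Method} (\texttt{cDSM}): if the trial points are dense around the refined points, then these points are local solutions, even though the objective function may be discontinuous.
The proof takes three paragraphs and relies on no lemma and no earlier convergence result.
Its main observation is that a point better than the limit value would lie next to an open set that the method never samples.
We also show that the shrinking factor need not be rational, that the assumption on the objective function can be weakened, and that the companion results on covering oracles follow in a few lines.
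\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $f:\Rbb^n\to\Rbb\cup\{+\infty\}$ be a function, not necessarily continuous, with domain $X\triangleq\{x : f(x)<+\infty\}$. We are interested in the problem
\begin{equation}
    \label{P}\tag{$\mathbf{P}$}
    \underset{x\in\Rbb^n}{\mathrm{minimize}}\quad f(x).
\end{equation}
A \textit{Direct Search Method} (\texttt{DSM})~\cite{AuHa,CoScVi} maintains an incumbent solution $x^k$ and a poll radius $\delta^k$. Iteration $k$ \textit{fails} if $x^{k+1}=x^k$, and \textit{succeeds} otherwise.
An infinite set $K^*\subseteq\Nbb$ of failed iterations indexes a \textit{refining subsequence}~\cite{AuDe} if, along $K^*$, the radii $\delta^k$ tend to zero and the incumbents $x^k$ tend to some $x^*$, called a \textit{refined point}.
Necessary optimality conditions at refined points of discontinuous problems are studied by Vicente and Cust\'odio~\cite{ViCu} and by Audet, Bouchet and Bourdin~\cite{AuBoBo}.
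Bouchet, Audet and Bourdin~\cite{BAB} go further. They add a \texttt{covering} step, designed to make the trial points dense in a ball around each refined point, and they prove that this density yields local optimality~\cite[Theorem~1]{BAB}.
Their analysis has since been applied in~\cite{POf,BoVi}, and we are not aware of an earlier simplification of it.

The goal of this paper is a simpler proof of that theorem, restated below as Theorem~\ref{thm:main}.
The original proof has two main ingredients, and ours needs neither.
The first is the existence of a refining subsequence, imported from~\cite[Theorem~8.1]{AuHa} and~\cite[Corollary~7.2]{CoScVi}. For meshes, this theory uses the rationality of the shrinking factor to fit all the iterates into a common lattice~\cite{To}. We use instead that the mesh of the \texttt{cDSM} never coarsens, so that only one mesh has to be considered.
The second is the approximation of each point $x\in X$ of the ball by trial points that lie in the continuity set of $x$, differ from $x$, and have diverging evaluation times~\cite[Proposition~2]{BAB}. It rests on a four-part topological proposition, proved with a diagonal extraction~\cite[Proposition~8]{BAB}. We replace this whole construction by the removal of a finite set from an open set.

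Note that our tools are classical.
Bounding the number of successes on a fixed grid, or under a fixed sufficient decrease, is standard in direct search~\cite{CoPr,KoLeTo,To}.
The principle that dense sampling finds the infimum, which also underlies the proof in~\cite{BAB}, is well known in global optimization~\cite[Theorem~1.3]{ToZi}.
The property of $f$ that we exploit is the \textit{robustness} of Zheng~\cite{Zh}, and the closing lines of our proof are essentially those of~\cite{BAB}.

Section~\ref{sec:statement} recalls the \texttt{cDSM} and Theorem~\ref{thm:main}, and Section~\ref{sec:proof} contains the entire proof.
The remaining parts are complements. Section~\ref{sec:oracle} treats covering oracles, Section~\ref{sec:generic} recovers the second theorem of~\cite{BAB}, Section~\ref{sec:assumption} weakens the assumption on $f$, and Appendix~\ref{app:generic} allows more general parameters.

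\medskip
\noindent\textbf{Notation:}
The open Euclidean ball with center $x$ and radius $r$ is $\Bcal_r(x)$, and $\Bcal_r\triangleq\Bcal_r(0)$.
We write $\cl$ and $\inter$ for closure and interior, and $\dist(x,\Scal)$ for the distance from a point to a set.
Following~\cite{BAB}, we call $\Scal\subseteq\Rbb^n$ \textit{ample} when $\Scal\subseteq\cl(\inter(\Scal))$; such sets are called \textit{semi-open} in~\cite{Le}.
Statements of~\cite{BAB} are numbered as in its arXiv version.

\section{Formal \texttt{cDSM} and its convergence result}
\label{sec:statement}

This section recalls the algorithm, the density property, the assumption and the theorem of~\cite[Section~2]{BAB}.

\begin{algo}[\texttt{cDSM} for Problem~\eqref{P}]
\label{algo:cdsm}
Choose $r>0$, $x^0\in X$, $\delta^0>0$, $\tau\in{]0,1[}$, and one of two settings:
\begin{itemize}[noitemsep,topsep=2pt]
    \item \textit{mesh}: $\Mcal(\nu)\triangleq\min\{\nu,\nu^2/\delta^0\}\,\Zbb^n$ and $\rho(\nu)\triangleq0$;
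    \item \textit{sufficient decrease}: $\Mcal(\nu)\triangleq\Rbb^n$ and $\rho(\nu)\triangleq\min\{\nu,\nu^2/\delta^0\}$.
\end{itemize}
At iteration $k\in\Nbb$, let $\dmin^k\triangleq\min_{\ell\le k}\delta^\ell$ and run the three steps below in order, stopping as soon as one succeeds.
Each step picks a finite set $\Dcal\subseteq\Mcal(\dmin^k)$ and evaluates $f$ at the \textit{trial points} $x^k+d$, $d\in\Dcal$. It succeeds if one of its trial points $y$ satisfies $f(y)<f(x^k)-\rho(\dmin^k)$.
\begin{itemize}[noitemsep,topsep=2pt]
    \item \texttt{covering} step: $\Dcal$ is a nonempty subset of $\cl(\Bcal_r)$;
    \item \texttt{search} step: $\Dcal$ is arbitrary, possibly empty;
    \item \texttt{poll} step: $\Dcal$ is a positive basis of $\Rbb^n$ contained in $\cl(\Bcal_{\delta^k})$.
\end{itemize}
If a step succeeds, then $x^{k+1}$ minimizes $f$ among the trial points of that step, and $\delta^{k+1}\triangleq\delta^k/\tau$.
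Otherwise, $x^{k+1}\triangleq x^k$ and $\delta^{k+1}\triangleq\tau\delta^k$.
\end{algo}

The \textit{history} $\Hcal^k$ is the set of trial points evaluated before iteration $k$. It is finite, and $\Hcal^0=\emptyset$. We let $\Hcal\triangleq\bigcup_{k\in\Nbb}\Hcal^k$.

\begin{property}[dense covering]
\label{prop:dense}
Every refined point $x^*$ satisfies $\Bcal_r(x^*)\subseteq\cl(\Hcal)$.
\end{property}

\begin{assumption}
\label{ass}
The following conditions hold:
\begin{enumerate}[label=\alph*),noitemsep,topsep=2pt]
    \item $\inf f>-\infty$, and the sublevel sets of $f$ are bounded;
    \item $f_{|X}$ is lower semicontinuous;
    \item $X$ is a finite or countable disjoint union of ample sets $X_i$, and each $f_{|X_i}$ is continuous.
\end{enumerate}
\end{assumption}

\begin{theorem}[{\cite[Theorem~1]{BAB}}]
\label{thm:main}
Let Assumption~\ref{ass} hold. Then every execution of Algorithm~\ref{algo:cdsm} has a refining subsequence.
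If the execution satisfies Property~\ref{prop:dense}, then every refining subsequence, with index set $K^*$ and refined point $x^*$, satisfies
\[
    \lim_{k\in K^*}f(x^k)=
    \begin{cases}
        \min f(\Bcal_r(x^*))=f(x^*) & \text{if } x^*\in X,\\
        \inf f(\Bcal_r(x^*)) & \text{if } x^*\notin X.
    \end{cases}
\]
\end{theorem}

\begin{remark}
In~\cite{BAB} the factor $\tau$ is rational, whereas here it is arbitrary. Rationality cannot be dropped for the usual pattern search methods, whose mesh may coarsen after a success~\cite{Au}.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

The values $f(x^k)$ never increase, and they decrease strictly at each success. By Assumption~\ref{ass}.a), they have a finite limit $f^*$ and the sequence $(x^k)_{k\in\Nbb}$ is bounded.

\medskip
\noindent\textbf{Step 1: $\dmin^k\to0$, and a refining subsequence exists.}
Suppose that $\nu\triangleq\inf_k\delta^k>0$.
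With sufficient decrease, each success lowers $f$ by at least $\rho(\nu)>0$.
With a mesh, $\dmin^k=\nu$ from some index $k_0$ on, because each $\delta^k/\delta^0$ is an integer power of $\tau$; the later incumbents then lie in a bounded, hence finite, part of the grid $x^{k_0}+\Mcal(\nu)$.
Either way only finitely many iterations succeed, so $\delta^k\to0$, a contradiction.
Thus $\dmin^k\to0$, and so $\delta^{k+1}<\dmin^k$ for infinitely many $k$.
These iterations fail, and along them $\delta^k=\delta^{k+1}/\tau\to0$. Any convergent subsequence of their bounded incumbents is refining.

\medskip
Now let $K^*$ index any refining subsequence, with refined point $x^*$, and assume that $\Bcal\triangleq\Bcal_r(x^*)\subseteq\cl(\Hcal)$.

\medskip
\noindent\textbf{Step 2: $f\ge f^*$ on $\Bcal$.}
Suppose that $f(x)<c<f^*$ for some $x\in\Bcal$ and $c\in\Rbb$.
By Step~1, there is $m$ such that $c\le f^*-\rho(\dmin^k)$ for all $k\ge m$.
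No trial point $y$ of an iteration $k\ge m$ has $f(y)<c$, since its step would then succeed and give $f(x^{k+1})\le f(y)<f^*$.
On the other hand, $x$ lies in some $X_i$, and by continuity it has an open neighborhood $V\subseteq\Bcal$ with $f<c$ on $V\cap X_i$.
The open set $V\cap\inter(X_i)$ is nonempty because $X_i$ is ample. As $\Hcal^m$ is finite,
\[
    \bigl(V\cap\inter(X_i)\bigr)\setminus\Hcal^m
\]
is a nonempty open subset of $\Bcal$ that contains no trial point. This contradicts $\Bcal\subseteq\cl(\Hcal)$.

\medskip
\noindent\textbf{Step 3: conclusion.}
For large $k\in K^*$ we have $x^k\in\Bcal$, so $f^*\le\inf f(\Bcal)\le f(x^k)$. In the limit, $f^*=\inf f(\Bcal)$.
If $x^*\in X$, then Assumption~\ref{ass}.b) gives $f(x^*)\le f^*$, so the infimum is attained at $x^*$. \qed

\section{Discussion on covering oracles and Property~\ref{prop:dense}}
\label{sec:oracle}

Property~\ref{prop:dense} is a hypothesis of Theorem~\ref{thm:main}, and \cite[Proposition~3]{BAB} enforces it by means of an oracle. This section reproves that result. The packing argument is the one of~\cite{BAB}, shortened by applying it to a single uncovered point.

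\begin{definition}[{\cite[Definition~1]{BAB}}]
\label{def:oracle}
A \textit{covering oracle} of radius $r$, with constant $\beta\in{]0,1]}$, is a map $\Obb:\Rbb^n\times2^{\Rbb^n}\to2^{\Rbb^n}$ such that, whenever $\Scal\ne\emptyset$, the set $\Obb(x,\Scal)$ is a nonempty compact subset of $\cl(\Bcal_r)$ and
\[
    \max_{d\in\Obb(x,\Scal)}\dist(x+d,\Scal)\ \ge\ \beta\max_{d\in\cl(\Bcal_r)}\dist(x+d,\Scal).
\]
\end{definition}

\begin{proposition}
\label{prop:oracle}
Let $\Obb$ be a covering oracle of radius $r$. Let $(x^k)_{k\ge1}$ be points of $\Rbb^n$, and let $\Hcal^1\subseteq\Hcal^2\subseteq\cdots$ be nonempty subsets of $\Rbb^n$ with union $\Hcal$. Assume that, for some sequence $e^k\to0$,
\[
    \dist(x^k+d,\Hcal^{k+1})\le e^k\qquad\text{for all } k\ge1 \text{ and all } d\in\Obb(x^k,\Hcal^k).
\]
Then $\Bcal_r(x^*)\subseteq\cl(\Hcal)$ for every accumulation point $x^*$ of $(x^k)_{k\ge1}$.
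\end{proposition}

\begin{proof}
Suppose that $\varepsilon\triangleq\beta\,\dist(y,\Hcal)>0$ for some $y\in\Bcal_r(x^*)$.
Infinitely many $k$ satisfy $\|y-x^k\|<r$ and $e^k\le\varepsilon/2$.
For each of them, Definition~\ref{def:oracle} provides $z^k\in x^k+\Obb(x^k,\Hcal^k)$ with $\dist(z^k,\Hcal^k)\ge\beta\,\dist(y,\Hcal^k)\ge\varepsilon$.
For two such indices $\ell<k$ we also have $\dist(z^\ell,\Hcal^k)\le e^\ell\le\varepsilon/2$, whence $\|z^k-z^\ell\|\ge\varepsilon/2$.
This is impossible, since all the $z^k$ lie in the bounded set $\Bcal_{2r}(y)$.
\end{proof}

Suppose that the \texttt{covering} step of Algorithm~\ref{algo:cdsm} rounds each direction of $\Obb(x^k,\Hcal^k)$ to a nearest point of $\Mcal(\dmin^k)$. The rounding error is at most $e^k\triangleq\sqrt n\,\dmin^k$, which tends to zero under Assumption~\ref{ass}.a) by Step~1. Proposition~\ref{prop:oracle} then gives Property~\ref{prop:dense}.

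\section{Convergence result for other methods with a \texttt{covering} step}
\label{sec:generic}

This section applies the same argument to the framework of~\cite[Section~5]{BAB}, which has no mesh and no poll radius.

\begin{algo}[generic method with a \texttt{covering} step]
\label{algo:generic}
Choose $x^0\in X$ and a covering oracle $\Obb$ of radius $r$, and define the history as before.
At iteration $k$, evaluate $f$ on $x^k+\Obb(x^k,\Hcal^k)$. If no value below $f(x^k)$ is found, evaluate $f$ on a further finite set, possibly empty.
If one of these two steps finds a value below $f(x^k)$, then $x^{k+1}$ minimizes $f$ among the trial points of that step (as in~\cite{BAB}, a minimizer is understood to exist). Otherwise, $x^{k+1}\triangleq x^k$.
\end{algo}

\begin{theorem}[{\cite[Theorem~2]{BAB}}]
\label{thm:generic}
Let Assumption~\ref{ass} hold. Then the incumbents of Algorithm~\ref{algo:generic} have an accumulation point, and the formula in Theorem~\ref{thm:main} holds for every subsequence $(x^k)_{k\in K^*}$ that converges to some point $x^*$.
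\end{theorem}

\begin{proof}
As in Section~\ref{sec:proof}, the incumbents are bounded and their values decrease to a finite limit $f^*$.
Proposition~\ref{prop:oracle} with $e^k=0$ gives $\Bcal_r(x^*)\subseteq\cl(\Hcal)$.
Steps~2 and~3 now apply with $\rho=0$ and $m=0$. The set $\Hcal^m$ is then empty, so it does not matter that the oracle may return infinite sets.
\end{proof}

\section{Discussion on Assumption~\ref{ass}.c)}
\label{sec:assumption}

This section identifies what the proof requires from the sets $X_i$.
They appear only in Step~2, to show that if the open ball $\Bcal$ meets $\{f<c\}$, then it meets the interior of $\{f<c\}$.
Therefore Theorems~\ref{thm:main} and~\ref{thm:generic} remain true, with $\Bcal\cap\inter(\{f<c\})$ in place of $V\cap\inter(X_i)$ in the proof, when Assumption~\ref{ass}.c) is replaced by the following condition.

\begin{assumption}[robustness~\cite{Zh}]
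\label{ass:robust}
For every $c\in\Rbb$, the set $\{x\in\Rbb^n:f(x)<c\}$ is ample.
\end{assumption}

Assumption~\ref{ass}.c) implies Assumption~\ref{ass:robust}, because the neighborhood $V$ in Step~2 can be taken arbitrarily small. The converse fails, even under Assumptions~\ref{ass}.a) and~\ref{ass}.b).

\begin{example}
Enumerate the rational numbers as $(q_j)_{j\ge1}$, and define $f:\Rbb\to\Rbb$ by
\[
    f(x)\triangleq|x|+\sum_{j\,:\,q_j<x}2^{-j}.
\]
Assumption~\ref{ass}.a) holds since $f(x)\ge|x|$.
The indicator function of each ${]q_j,+\infty[}$ is lower semicontinuous and left-continuous, and so is $f$ by uniform convergence. The first property is Assumption~\ref{ass}.b), and the second gives Assumption~\ref{ass:robust}.
However, $f$ jumps at every rational number, whereas Assumption~\ref{ass}.c) would make it continuous on some nonempty open set $\inter(X_i)$.
\end{example}

\appendix

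\section{Variant of Algorithm~\ref{algo:cdsm} with general parameters}
\label{app:generic}

It is remarked in~\cite{BAB} that Theorem~\ref{thm:main} extends to a more flexible method~\cite[Algorithm~3]{BAB}.
There, a success multiplies $\delta^k$ by a factor at least $1$, a failure multiplies it by a factor in a fixed interval $[\underline\lambda,\overline\lambda]\subset{]0,1[}$, and iteration $k\ge1$ uses $\dmin^{k-1}$ in place of $\dmin^k$.
With sufficient decrease, $\rho$ is increasing, positive on ${]0,+\infty[}$, and $\rho(\nu)=o(\nu)$ as $\nu\to0$.
With a mesh, all factors are integer powers of $\tau$, and $\Zbb^n$ is replaced by $M\Zbb^p$ for a matrix $M\in\Rbb^{n\times p}$ whose columns positively span $\Rbb^n$.

Section~\ref{sec:proof} covers this variant. The shift of index has no effect, and the equality $\delta^k=\delta^{k+1}/\tau$ in Step~1 becomes $\delta^k\le\delta^{k+1}/\underline\lambda$.
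We only need bounded subsets of $M\Zbb^p$ to be finite. This holds under the standard convention that $M=GZ$, with $G$ invertible and $Z$ an integer matrix~\cite{AuDe}.
That convention is not written out in~\cite[Algorithm~3]{BAB}, but some such condition is necessary. Indeed, take $n=1$, $f(x)=|x|$, $x^0=1$ and $M=(1,-\sqrt2)$, so that $M\Zbb^2$ is dense in $\Rbb$. If the \texttt{covering} step uses $\Dcal=\{0\}$ and the \texttt{search} step evaluates one point of ${]0,x^k[}$, then no iteration fails.

\begin{thebibliography}{99}

\bibitem{Au}
C.~Audet.
Convergence results for generalized pattern search algorithms are tight.
\textit{Optimization and Engineering}, 5(2):101--122, 2004.

\bibitem{AuBoBo}
C.~Audet, P.-Y. Bouchet, and L.~Bourdin.
Counterexample and an additional revealing poll step for a result of ``Analysis of direct searches for discontinuous functions''.
\textit{Mathematical Programming}, 2024. arXiv:2211.09947.

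\bibitem{AuDe}
C.~Audet and J.E. Dennis, Jr.
Analysis of generalized pattern searches.
\textit{SIAM Journal on Optimization}, 13(3):889--903, 2003.

\bibitem{AuHa}
C.~Audet and W.~Hare.
\textit{Derivative-Free and Blackbox Optimization}.
Springer, Cham, 2017.

\bibitem{BAB}
P.-Y. Bouchet, C.~Audet, and L.~Bourdin.
Convergence towards a local minimum by direct search methods with a covering step.
arXiv:2401.07097, 2024. Published in \textit{Optimization Letters}, 19:211--231, 2025.

\bibitem{POf}
P.-Y. Bouchet, C.~Audet, and L.~Bourdin.
A partitioned optimization framework for structure-aware problems.
arXiv:2407.05046, 2024.

\bibitem{BoVi}
P.-Y. Bouchet and T.~Vidal.
Optimization by directional attacks: solving problems with neural network surrogates.
arXiv:2510.01461, 2025.

\bibitem{CoScVi}
A.R. Conn, K.~Scheinberg, and L.N. Vicente.
\textit{Introduction to Derivative-Free Optimization}.
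SIAM, Philadelphia, 2009.

\bibitem{CoPr}
I.D. Coope and C.J. Price.
On the convergence of grid-based methods for unconstrained optimization.
\textit{SIAM Journal on Optimization}, 11(4):859--869, 2001.

\bibitem{KoLeTo}
T.G. Kolda, R.M. Lewis, and V.~Torczon.
Optimization by direct search: new perspectives on some classical and modern methods.
\textit{SIAM Review}, 45(3):385--482, 2003.

\bibitem{Le}
N.~Levine.
Semi-open sets and semi-continuity in topological spaces.
\textit{American Mathematical Monthly}, 70:36--41, 1963.

\bibitem{To}
V.~Torczon.
On the convergence of pattern search algorithms.
\textit{SIAM Journal on Optimization}, 7(1):1--25, 1997.

\bibitem{ToZi}
A.~T\"orn and A.~\v{Z}ilinskas.
\textit{Global Optimization}.
Lecture Notes in Computer Science 350. Springer, Berlin, 1989.

\bibitem{ViCu}
L.N. Vicente and A.L. Cust\'odio.
Analysis of direct searches for discontinuous functions.
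\textit{Mathematical Programming}, 133(1--2):299--325, 2012.

\bibitem{Zh}
Q.~Zheng.
Robust analysis and global minimization of a class of discontinuous functions~(I).
\textit{Acta Mathematicae Applicatae Sinica (English Series)}, 6(3):205--223, 1990.

\end{thebibliography}

\end{document}
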